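# A One-Slot Proof of the Sample-Path Guarantee for Adaptive Video Streaming with Multiple Users and Helpers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Bethanabhotla, Caire and Neely on drift-plus-penalty video streaming. The setting has bounded rates and qualities, continuous concave non-decreasing utilities, and an arbitrary sequence of network states. With control parameter $V$: i) the utility is at least that of a $T$-slot lookahead oracle minus $O(T/V)$, whenever the oracle's problems are feasible; ii) the average backlog is $O(V)$, under the uniform slack condition used in the original proof. Earlier proofs estimate the Lyapunov drift over blocks of $T$ slots. We subtract one linear term from the Lyapunov function, after which both claims follow by summing a one-slot inequality. Separately, we show that the sufficient conditions for slack proposed in the original paper do not imply it. We prove the backlog bound under those conditions and one non-degeneracy assumption, without which it can fail.

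## I. Introduction

On-demand video over small cells must cope with channels that change as users move and with chunk sizes that change from scene to scene. Neither effect need be stationary, so guarantees that hold along each individual trajectory are of particular value. Bethanabhotla, Caire and Neely [1, Theorem 1] give such a guarantee for a drift-plus-penalty (DPP) policy in which users choose helpers and quality levels, while helpers choose whom to serve.

Their proof follows Neely's universal scheduling method [2], [3, Sec. 4.9], which is the closest earlier work and the simplest earlier argument known to us. One bounds the drift over a frame of $T$ slots by freezing every backlog at its value at the start of the frame. For the average backlog, a further estimate passes from frame starts back to all slots. Liang and Modiano [4] also use a multi-slot drift, and they treat oracles with bounded backlog by reducing them to frame-based ones.

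**Contributions:** Our proof has three steps.

i) We replace the usual function $\frac12\|\mathbf G\|^2$ of the backlog vector by $\frac12\|\mathbf G\|^2-\mathbf G^{\mathsf T}\mathbf Z$, where $\mathbf Z$ records how far the oracle has departed from its own average load.

ii) By the product rule, the new term cancels the oracle's contribution to the drift in every slot, at a cost proportional to $\|\mathbf Z\|_1$.

iii) For a lookahead oracle, $\mathbf Z$ is $O(T)$. A single summation then gives the utility bound and, under uniform slack, the backlog bound.

The quadratic drift bound, the auxiliary variables, and the use of sublinear queue growth with Jensen's inequality are standard [3]; we prove what we need of them. Adding a correction to absorb fluctuations is the idea behind Kushner's perturbed Lyapunov functions [5], and Zinkevich [6] uses a quadratic with a moving center to bound dynamic regret. Our contribution is to take the correction from the oracle's trajectory, which removes the multi-slot analysis.

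Section II fixes the model, Section III states the results, and Section IV compares the proofs. Appendices A and B prove the main theorem. Appendix C repairs a gap concerning the hypotheses of [1] and is not used in that proof.

## II. System Model

The model is that of [1], with chunk sizes measured in bits and rates in bits per slot. A finite set of links $\mathcal E$ joins helpers $\mathcal H$ to users $\mathcal U$. The nonempty set $\mathcal H_u$ consists of the helpers that are linked to user $u$ and hold its file.

In slot $t=0,1,\dots$, user $u$ requests one chunk at one of finitely many levels. Level $m$ has size $B_u(m,t)\ge0$ and quality $D_u(m,t)\in I_u=[D_u^{\min},D_u^{\max}]$. The user chooses a level $m_u$ and splits the request into amounts $R_{hu}\ge 0$ with
$$\sum_{h\in\mathcal H_u}R_{hu}=B_u(m_u,t),\qquad R_{hu}=0\ \text{ for } h\notin\mathcal H_u. \tag{1}$$
We write $\mathbf D$ for the vector of chosen qualities.

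### A. Wireless transmission channel

Link $(h,u)$ has peak rate $C_{hu}(t)\ge0$. Each helper shares its slot among its links, so the available service rates are
$$\mu_{hu}=\nu_{hu}C_{hu}(t),\qquad \nu_{hu}\ge0,\qquad \sum_u\nu_{hu}\le1. \tag{2}$$
As in [1], sizes, rates and qualities are uniformly bounded. Fix $\kappa>0$ that bounds all $B_u(m,t)$, $C_{hu}(t)$ and $D_u^{\max}-D_u^{\min}$.

### B. Queue dynamics and network state

The sizes, qualities and peak rates in a slot form the network state. We fix an arbitrary sequence of states throughout.

**Definition 1.** A *decision* in slot $t$ consists of levels, requests and rates satisfying (1) and (2), together with auxiliary variables $\gamma_u\in I_u$. Its *net input* is
$$\mathbf y=(\mathbf R-\boldsymbol\mu,\ \boldsymbol\gamma-\mathbf D)\in\mathbb R^d,\qquad d=|\mathcal E|+|\mathcal U|.\qquad\lozenge$$

The transmission queues and virtual queues start from fixed nonnegative values and obey
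$$Q_{hu}(t+1)=\max\{Q_{hu}(t)-\mu_{hu}(t),0\}+R_{hu}(t), \tag{3}$$
$$\Theta_u(t+1)=\max\{\Theta_u(t)+\gamma_u(t)-D_u(m_u(t),t),0\}. \tag{4}$$
Put $\mathbf G=(\mathbf Q,\boldsymbol\Theta)$. For any sequence $X$, write
$$\Delta X(t)=X(t+1)-X(t),\qquad \langle X\rangle_N=\frac1N\sum_{t=0}^{N-1}X(t).$$
Vector inequalities are componentwise. Under any decisions, (3) and (4) give
$$-\kappa\mathbf 1\le\mathbf y(t)\le\Delta\mathbf G(t)\le\kappa\mathbf 1. \tag{5}$$

## III. Problem Formulation and Optimality of the Scheduling Policy

User $u$ has a continuous, concave, non-decreasing utility $\phi_u:I_u\to\mathbb R$. Let $\phi(\boldsymbol\gamma)=\sum_u\phi_u(\gamma_u)$. The aim is to make $\phi(\langle\mathbf D\rangle_N)$ large while keeping the backlogs small. Our bounds use the constants
$$K=d\kappa^2,\qquad W=\max\phi-\min\phi .$$

### A. Dynamic scheduling policy

Fix $V>0$. In slot $t$, the policy of [1] has user $u$ request its whole chunk from a helper attaining $q_u(t)=\min_{h\in\mathcal H_u}Q_{hu}(t)$. It selects
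$$m_u(t)\in\arg\max_m\ \{\Theta_u(t)D_u(m,t)-q_u(t)B_u(m,t)\}, \tag{6}$$
$$\gamma_u(t)\in\arg\max_{\gamma\in I_u}\ \{V\phi_u(\gamma)-\Theta_u(t)\gamma\}. \tag{7}$$
The service rates maximize $\mathbf Q(t)^{\mathsf T}\boldsymbol\mu$ subject to (2): each helper serves a user with the largest $Q_{hu}(t)C_{hu}(t)$. Ties are broken arbitrarily. From now on, unstarred sequences belong to this policy.

### B. The one-slot inequality

For any decision,
$$V\phi(\boldsymbol\gamma)-\mathbf G^{\mathsf T}\mathbf y=\sum_u\big[V\phi_u(\gamma_u)-\Theta_u\gamma_u\big]+\sum_u\Big[\Theta_uD_u-\sum_hQ_{hu}R_{hu}\Big]+\mathbf Q^{\mathsf T}\boldsymbol\mu. \tag{8}$$
The three terms involve separate variables, and the policy maximizes each of them.

Let $L(t)=\frac12\|\mathbf G(t)\|^2$, with the Euclidean norm. The square of (3) is at most $(Q-\mu)^2+2QR+R^2$, and the square of (4) is at most $(\Theta+\gamma-D)^2$. Hence $\Delta L(t)\le K+\mathbf G(t)^{\mathsf T}\mathbf y(t)$. Since the policy maximizes (8), every alternative decision in slot $t$, marked with a star, satisfies the standard DPP inequality
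$$\Delta L(t)\le K+V\big[\phi(\boldsymbol\gamma(t))-\phi(\boldsymbol\gamma^*(t))\big]+\mathbf G(t)^{\mathsf T}\mathbf y^*(t). \tag{9}$$

The difficulty lies in the last term. An oracle balances its load only over time, so this term can be as large as the backlog. The following lemma cancels it.

**Lemma 1.** *Take any sequence of starred decisions. Suppose that $\epsilon\ge0$ and the vectors $\mathbf Z(t)\in\mathbb R^d$ satisfy*
$$\mathbf y^*(t)+\epsilon\mathbf 1\le\Delta\mathbf Z(t). \tag{10}$$
*Then $P(t)=L(t)-\mathbf G(t)^{\mathsf T}\mathbf Z(t)$ satisfies*
$$\Delta P(t)+\epsilon\|\mathbf G(t)\|_1+V\big[\phi(\boldsymbol\gamma^*(t))-\phi(\boldsymbol\gamma(t))\big]\le K+\kappa\|\mathbf Z(t+1)\|_1. \tag{11}$$

The proof is in Appendix A.

### C. Optimality

Fix an integer $T\ge1$. Frame $j$ is the set of slots $\mathcal T_j=\{jT,\dots,(j+1)T-1\}$. The lookahead value $\phi_j^{\rm opt}$ is the optimum, over decisions in that frame, of
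$$\text{maximize }\ \phi\Big(\frac1T\sum_{t\in\mathcal T_j}\mathbf D^*(t)\Big)\quad\text{subject to }\ \sum_{t\in\mathcal T_j}\big(\mathbf R^*(t)-\boldsymbol\mu^*(t)\big)\le\mathbf 0. \tag{12}$$
If (12) is feasible, its optimum is attained, because the objective takes finitely many values.

**Definition 2.** The state sequence has *slack* $\epsilon>0$ if every frame admits decisions with
$$\frac1T\sum_{t\in\mathcal T_j}\mathbf y^*(t)\le-\epsilon\mathbf 1. \tag{13}$$
This is the condition used in [1, Appendix B]. $\lozenge$

**Theorem 1.** *For the model of Section II and the policy of Section III-A, the following hold.*

*i) If (12) is feasible in every frame, then*
$$\liminf_{F\to\infty}\Big[\phi\big(\langle\mathbf D\rangle_{FT}\big)-\frac1F\sum_{j=0}^{F-1}\phi_j^{\rm opt}\Big]\ge-\frac{KT}{V}. \tag{14}$$

*ii) If the state sequence has slack $\epsilon>0$, then*
$$\limsup_{F\to\infty}\Big\langle\sum_{(h,u)\in\mathcal E}Q_{hu}+\sum_{u\in\mathcal U}\Theta_u\Big\rangle_{FT}\le\frac{KT+VW}{\epsilon}. \tag{15}$$

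The proof is in Appendix B. When the time averages converge, (14) and (15) are the two assertions of [1, Theorem 1]. Nothing is lost in the constants: the proof in [1] has a constant larger than $2d\kappa^2$ in place of $K$, and an extra additive term in (15).

Because Lemma 1 does not mention frames, it also applies to oracles that have none.

**Corollary 1.** *Take any starred decisions, chosen with knowledge of the entire future. Let $\mathbf G^*$ be the transmission and virtual backlogs that they generate through (3) and (4) from empty queues. If $\limsup_N\langle\|\mathbf G^*\|_1\rangle_N\le b<\infty$, then*
$$\liminf_{N\to\infty}\Big[\phi\big(\langle\mathbf D\rangle_N\big)-\big\langle\phi(\boldsymbol\gamma^*)\big\rangle_N\Big]\ge-\frac{K+2\kappa b}{V}.$$

The proof is in Appendix B.

**Remark 1.** *On the slack condition.* A footnote in [1, Appendix B] asserts that slack follows from two conditions:

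- (a) every chunk has a level of size zero, which in [1] also has quality zero;
- (b) there is $c>0$ such that, in every slot, each user $u$ has a helper $h\in\mathcal H_u$ with $C_{hu}(t)\ge c$.

These conditions allow a second link whose peak rate tends to zero, and such a link violates (13).

They do not even imply a finite average backlog. Take one user with $I_u=[0,1]$ and $\phi_u(x)=2\sqrt x$, and suppose that from some slot on all levels have quality zero. Then $\Theta_u$ grows by $\min\{1,V^2/\Theta_u^2\}$ per slot and tends to infinity. The following condition excludes this degenerate case:

- (c) for each $u$, either $\phi_u$ is Lipschitz on $I_u$, or there is $\delta>0$ such that every chunk has a level of quality at least $D_u^{\min}+\delta$. $\lozenge$

**Theorem 2.** *Under (a), (b) and (c), with or without slack, (14) holds and $\sup_t\|\mathbf G(t)\|_1=O(V)$ as $V\to\infty$.*

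The proof is in Appendix C. The constant it gives is exponential in $d$.

## IV. Discussion and Conclusions

Beyond the standard inequality (9), Theorem 1 takes one product rule, one bound on a partial sum, and Jensen's inequality. There is no $T$-slot drift bound, and the policy's backlogs are compared only in consecutive slots. Frames serve only to construct $\mathbf Z$, which does not depend on the policy.

Two further steps of [1] are unnecessary. We need no equivalence with a transformed optimization problem, since one explicit choice of $\boldsymbol\gamma^*$ suffices. We also do not deduce the utility bound from strong stability, so that bound needs no slack.

The proof of Theorem 1 uses only two facts about the service rates: they lie in $[0,\kappa]$, and the policy maximizes $\mathbf Q^{\mathsf T}\boldsymbol\mu$. It therefore also covers the unique-association model of [1]. We do not treat the stationary corollary or the pre-buffering scheme of that paper.

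## Appendix A: Proof of Lemma 1

By the product rule, then (10), $\mathbf G\ge\mathbf 0$ and (5),
$$\begin{aligned}\Delta(\mathbf G^{\mathsf T}\mathbf Z)(t)&=\mathbf G(t)^{\mathsf T}\Delta\mathbf Z(t)+\Delta\mathbf G(t)^{\mathsf T}\mathbf Z(t+1)\\&\ge\mathbf G(t)^{\mathsf T}\mathbf y^*(t)+\epsilon\|\mathbf G(t)\|_1-\kappa\|\mathbf Z(t+1)\|_1 .\end{aligned}$$
Subtract this from (9). $\blacksquare$

## Appendix B: Proof of Theorem 1 and of Corollary 1

Take starred decisions satisfying (13) in every frame, for some $\epsilon\ge0$. Set $\mathbf Z(0)=\mathbf 0$ and
$$\Delta\mathbf Z(t)=\frac1T\sum_{s\in\mathcal T_j}\big(\mathbf y^*(t)-\mathbf y^*(s)\big),\qquad t\in\mathcal T_j .$$
Then (10) holds, and $\mathbf Z$ vanishes at multiples of $T$. Each coordinate moves by at most $2\kappa(T-1)/T$ per slot, and every slot is within $T/2$ of a multiple of $T$. Thus $\|\mathbf Z\|_1\le d\kappa(T-1)$, and the right side of (11) is at most $KT$. Averaging (11) over $N=FT$ slots gives
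$$\boxed{\ \frac{L(N)-L(0)}{N}+\epsilon\big\langle\|\mathbf G\|_1\big\rangle_N+V\big\langle\phi(\boldsymbol\gamma^*)-\phi(\boldsymbol\gamma)\big\rangle_N\le KT.\ } \tag{16}$$

*Backlog.* Use the decisions of Definition 2. Since $L(N)\ge0$ and $\phi(\boldsymbol\gamma^*)-\phi(\boldsymbol\gamma)\ge-W$, (16) gives (15).

*Utility.* In frame $j$, use a solution of (12) and hold $\boldsymbol\gamma^*(t)$ equal to the frame average of $\mathbf D^*$. Then (13) holds with $\epsilon=0$, and $\phi(\boldsymbol\gamma^*(t))=\phi_j^{\rm opt}$. Hence (16) gives
$$\big\langle\phi(\boldsymbol\gamma)\big\rangle_N\ge\frac1F\sum_{j=0}^{F-1}\phi_j^{\rm opt}-\frac{KT}{V}-o(1),\qquad L(N)=O(N).$$
By (5), $\langle\boldsymbol\gamma\rangle_N-\langle\mathbf D\rangle_N\le\boldsymbol\Theta(N)/N$, and the right side is $O(N^{-1/2})$. Each $\phi_u$ is concave, non-decreasing and uniformly continuous, so
$$\big\langle\phi(\boldsymbol\gamma)\big\rangle_N\le\phi\big(\langle\boldsymbol\gamma\rangle_N\big)\le\phi\big(\langle\mathbf D\rangle_N\big)+o(1). \tag{17}$$
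This proves (14) and completes the proof of Theorem 1. $\blacksquare$

*Corollary 1.* By (5), condition (10) holds with $\mathbf Z=\mathbf G^*$ and $\epsilon=0$. Also,
$$\Delta\big(\tfrac12\|\mathbf Z\|^2\big)(t)\le\mathbf Z(t+1)^{\mathsf T}\Delta\mathbf Z(t)\le\kappa\|\mathbf Z(t+1)\|_1,$$
so $\|\mathbf Z(N)\|^2=O(N)$. Adding this inequality to (11) and averaging gives
$$\frac{\|\mathbf G(N)-\mathbf Z(N)\|^2}{2N}+V\big\langle\phi(\boldsymbol\gamma^*)-\phi(\boldsymbol\gamma)\big\rangle_N\le K+2\kappa b+o(1).$$
In particular $\|\mathbf G(N)\|=O(\sqrt N)$, so (17) applies and the claim follows. $\blacksquare$

## Appendix C: Proof of Theorem 2

By (a), problem (12) is always feasible, so Theorem 1 gives (14).

For the backlog, we first show that a long queue can grow only while $L$ falls. Lim, Jung and Andrews [7] use a property of this kind for adversarial max-weight scheduling. We then apply an invariant over subsets of queues, in the spirit of Anshelevich, Kempe and Kleinberg [8].

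*Step 1.* Choose a common Lipschitz constant $\beta\ge0$ and a common $\delta\in(0,\kappa]$ for the two kinds of users in (c). Put
$$\eta=\frac{c\delta}{c+\kappa}\le\min\{c,\kappa\},\qquad A_0=K+VW,\qquad A=A_0+\eta V\beta .$$
We claim that, for every coordinate $i$,
$$\Delta G_i(t)>0\quad\Longrightarrow\quad\Delta L(t)\le A-\eta G_i(t). \tag{18}$$

The *idle decision* takes levels of size zero, no service, and $\gamma_u^*=D_u^{\min}$ for all $u$. It has $\mathbf y^*\le\mathbf 0$. Fix $u$, and modify the idle decision by running the link from (b) at its peak rate. Then (9) gives
$$\Delta L(t)\le A_0-c\,q_u(t). \tag{19}$$
A transmission queue $Q_{hu}$ can grow only if it receives the request, in which case $Q_{hu}(t)=q_u(t)$. This proves (18) for transmission queues.

Suppose $\phi_u$ is $\beta$-Lipschitz. If $\Theta_u(t)>V\beta$, then (7) selects $D_u^{\min}$ and $\Theta_u$ cannot grow, as observed in [9, Lemma 2]. If $\Theta_u(t)\le V\beta$, then (19) gives $\Delta L(t)\le A_0\le A-\eta\Theta_u(t)$.

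For any other user $u$, modify the idle decision by requesting the level from (c) at the shortest eligible queue. Then (9) gives
$$\Delta L(t)\le A_0+\kappa q_u(t)-\delta\Theta_u(t). \tag{20}$$
Averaging (19) and (20) with weights proportional to $\kappa$ and $c$ yields $\Delta L(t)\le A_0-\eta\Theta_u(t)$. This proves (18).

*Step 2.* Define thresholds $\ell_1\ge\dots\ge\ell_{d+1}$ by
$$\ell_{d+1}=\max_iG_i(0),\qquad \ell_r=\kappa+\frac{A+d\kappa(\ell_{r+1}+\kappa)}{\eta}.$$
We show by induction on $t$ that, for every $S\subseteq\{1,\dots,d\}$,
$$E_t(S):=\sum_{i\in S}G_i(t)^2-\sum_{r=1}^{|S|}\ell_r^2\le0 .$$

This holds at $t=0$. Suppose it holds at $t$ and fails at $t+1$. Let $S$ maximize $E_{t+1}$, and put $r=|S|\ge1$. Removing or adding one element cannot increase $E_{t+1}$, so
$$G_i(t+1)\ge\ell_r\ \text{ for } i\in S,\qquad G_i(t+1)\le\ell_{r+1}\ \text{ for } i\notin S.$$
Since $E_{t+1}(S)>0\ge E_t(S)$, some coordinate in $S$ has grown. By (5) its value at time $t$ was at least $\ell_r-\kappa$, so (18) gives
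$$\Delta L(t)\le A-\eta(\ell_r-\kappa)=-d\kappa(\ell_{r+1}+\kappa).$$
However, the coordinates in $S$ together contribute a positive amount to $\Delta L(t)$, and by (5) each other coordinate contributes at least $-\kappa(\ell_{r+1}+\kappa)$. This is a contradiction.

Taking singletons gives $G_i(t)\le\ell_1$ for all $i$ and $t$. Finally, $\ell_1$ is an affine function of $A$, and hence of $V$. $\blacksquare$
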